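\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\def\B{\mathbb{B}}
\def\PP{\mathbb{P}}
\def\Si{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}

\title[Planar covering with interconnected facilities]{Planar maximal covering with interconnected facilities: projective separators and the price of exact links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximal covering with $p$ interconnected facilities in the Euclidean plane, for arbitrary weights and coverage radii. Using links of length at most $r$, the facilities must form a complete graph, a cycle, a line, a star, a ring-star, a perfect matching or a freely chosen spanning tree. We prove a separator theorem that splits the coverage and the links at the same time. For all seven structures it solves the problem on $m$ candidate sites exactly in time $m^{O(\sqrt p)}$, and this exponent is optimal under the Exponential Time Hypothesis (ETH). For the continuous problem with $n$ demand points we allow links of length $(1+\delta)r$. We then cover at least the optimal weight in time $(np/\delta)^{O(\sqrt p)}$, and a fraction $1-\varepsilon$ of it in quasi-polynomial time $(np/\delta)^{O(\varepsilon^{-2}\log^4p)}$. The number of facilities and the coverage radii are respected exactly. All bounds omit a factor polynomial in the input length. With no tolerance on the links, ETH excludes every exponent $o(p)$ for solving the continuous problem with lines or cycles, so no finite dominating set for them can be computed in polynomial time.
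\end{abstract}

\maketitle

\section{Introduction}

The maximal covering location problem \cite{CR} asks for $p$ facilities that serve as much demand as possible, where a demand point is served if a facility lies within its coverage radius. In the discrete version the facilities come from a list of sites, and in the continuous version they may be placed anywhere. Two facts make the planar Euclidean case tractable. Church \cite{Church} reduced the continuous version to the discrete one through a finite dominating set, the circle intersection points. Moreover, planar separators solve the discrete version with exponent $O(\sqrt p)$, whereas enumeration has exponent $p$ \cite{HCL,MP}.

Facilities often have to communicate with each other. Cherkesly, Landete and Laporte \cite{CLL} studied discrete problems in which they must form a tree with links of bounded length. Blanco and G\'azquez \cite{BG} introduced the continuous Maximal Covering Location Problem with Interconnected Facilities (MCLPIF) for six graph structures. They showed that the circle intersection points no longer suffice, ran branch-and-cut methods on instances with up to $50$ points, and proposed heuristics and geometric methods as directions for larger instances.

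We know of no general worst-case bound for the MCLPIF with exponent $o(p)$, and the available approximation results concern related problems. Budgeted connected coverage has a constant-factor approximation when the coverage radius is at most a constant times the link radius \cite{HLS}. Minimizing the number of connected relays that cover all points has an approximation scheme when the common coverage radius is at most the link radius \cite{Efrat}. Paths of bounded length admit an approximation scheme for visiting points \cite{CH}, and a logarithmic approximation in quasi-polynomial time for general coverage \cite{CP}. Parameterized approximations for connected coverage in graphs are given in \cite{Inamdar}. The obstacle to using separators is that many links may cross them. For the complete structure, the critical links even join the facilities that are farthest apart.

In this paper we remove this obstacle in the Euclidean plane, for the six structures of \cite{BG} and for spanning trees, with no assumption on weights or radii. We solve the discrete problem with exponent $O(\sqrt p)$ (Theorem \ref{th:exact}). In the continuous problem we let links exceed their bound by a factor $1+\delta$, where $1/\delta$ enters only the base of the running time. We then reach the optimal weight with exponent $O(\sqrt p)$ (Corollary \ref{cor:cont}), and a fraction $1-\varepsilon$ of it with exponent $O(\varepsilon^{-2}\log^4p)$ (Theorem \ref{th:approx}). Finally, under ETH, solving the continuous problem with exact links needs an exponent linear in $p$ for lines and cycles (Theorem \ref{th:lower}). Thus the failure of Church's reduction observed in \cite{BG} cannot be repaired by any other efficiently computable list of sites.

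Our recursion follows Marx and Pilipczuk \cite{MP}, and the idea of separating a small sample of the solution comes from \cite{AHW,PLW}. The exchange of nearby links is known from unit disk graphs \cite{IK} and Euclidean tours \cite{BBKK}. We add two observations. Every link that crosses our separator passes close to one of its vertices, relative to its own length. Also, a Delaunay triangulation extends to the projective plane in such a way that distant pairs are separated through the line at infinity. The inequality used for these pairs is akin to the one behind the clique algorithm of \cite{CCJ}.

Section \ref{sec:2} states the problem and constructs candidate sites. Section \ref{sec:3} proves the separator theorem, and Section \ref{sec:4} derives the algorithms. Lower bounds are given in Section \ref{sec:5} and open questions in Section \ref{sec:6}.

\section{The Planar MCLPIF}\label{sec:2}

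We are given demand points $a_i$ in the plane, weights $\omega_i>0$ and radii $R_i\ge0$ for $i\in N=\{1,\dots,n\}$, a link radius $r>0$ and an integer $p\ge3$. All data are rational. A facility \emph{covers} $i$ if it lies in the closed disk $\B_i$ with center $a_i$ and radius $R_i$. The MCLPIF asks for facilities $X_1,\dots,X_p$ that cover the largest weight, subject to $\|X_j-X_k\|\le r$ for every edge $jk$ of one of these graphs:
\begin{itemize}
\item \texttt{Complete}, \texttt{Cycle}, \texttt{Line} (a path), \texttt{Star}, or \texttt{Matching} (perfect, with $p$ even);
\item \texttt{Ring-Star}, a star whose leaves are joined by a cycle, or alternatively by a path;
\item \texttt{Tree}, any spanning tree, chosen together with the facilities.
\end{itemize}
In the \emph{continuous} problem the facilities are arbitrary points, possibly equal, and we denote the optimal weight by $\mathrm{OPT}$. In the \emph{discrete} problem they are distinct entries of a list $\Si$ of $m\ge p$ sites. A point may be listed several times, and its coordinates may be algebraic numbers of bounded degree. We write $L$ for the input length, and $O^*$ hides factors polynomial in $L$.

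\subsection{Candidate sites}

The next lemma passes from the continuous problem to the discrete one without changing the coverage radii.

\begin{lem}\label{lem:sites}
For rational $0<\delta\le1/10$, one can compute in time $O^*((np/\delta)^{O(1)})$ a list of $(np/\delta)^{O(1)}$ sites on which the discrete problem with link radius $(1+\delta)r$ has a solution of weight at least $\mathrm{OPT}$. Every point within distance $25pr$ of a facility of this solution is within $r/20$ of a site.
\end{lem}

\begin{proof}
Order the plane lexicographically. If finitely many compact convex sets intersect, their least common point is the least common point of at most two of them. This follows from Helly's theorem after adding the convex set of all smaller points.

Let $\sigma$ range over the closed squares of the grid of side $\delta r/3$ that come within $30pr$ of $0$. Call \emph{origins} the point $0$ and the least points of the nonempty intersections of two sets of the form $(\B_i\cap\B_{i'})-\sigma$, repetitions allowed. The sites are the least points of the nonempty sets $z+\sigma$ and $(z+\sigma)\cap\B_i\cap\B_{i'}$, where $z$ is an origin. Each is listed $p$ times. These points are defined by semialgebraic conditions of constant size, so they have bounded degree and can be computed as claimed \cite{BPR}.

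Take an optimal solution and a component of its graph, containing $X_1$, say. For each $X_j$ in the component choose a square $\sigma_j\ni X_j-X_1$. Let $K_j$ be the intersection of the demand disks containing $X_j$, or the plane if there are none. As for the $\mathbb O$-sets of \cite{BG}, Helly's theorem shows that $z+\sigma_j$ meets $K_j$ if and only if $z\in(\B_i\cap\B_{i'})-\sigma_j$ whenever $X_j\in\B_i\cap\B_{i'}$. The point $z=X_1$ satisfies these conditions for all $j$, hence so does some origin $z$. Move each $X_j$ to the least point of $K_j\cap(z+\sigma_j)$, which is a site. No coverage is lost. The squares have diameter less than $\delta r/2$, so each link grows by less than $\delta r$. The last assertion holds because the facilities are within $pr$ of $z$ and every square $z+\sigma$ contains a site.
\end{proof}

\subsection{Designs}\label{sec:designs}

Consider a discrete instance, and write $r$ for its link radius. For \texttt{Star} and \texttt{Ring-Star} we try every site as the hub. We delete the hub, the demand it covers and the sites farther than $r$ from it, and decrease $p$ by one. What remains is a \texttt{Line}, a \texttt{Cycle}, or a problem without links, which we call \texttt{Free}.

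Let $h(u,v)$ be the least integer $k\ge1$ with $\|u-v\|\le kr$, and let $h(E)$ be its sum over a set of edges. A \emph{design} is a graph $(Y,E)$ on a nonempty set of sites that satisfies the condition for its type:
\begin{center}
\begin{tabular}{ll}
\texttt{Free} & $E=\emptyset$ and $|Y|\le p$,\\
\texttt{Complete} & $E=\emptyset$, $|Y|\le p$ and $\operatorname{diam}Y\le r$,\\
\texttt{Matching} & $E$ is a matching with lengths at most $r$, and $2(|Y|-|E|)\le p$,\\
\texttt{Line}, \texttt{Tree} & $(Y,E)$ is a path, respectively a tree, and $h(E)\le p-1$,\\
\texttt{Cycle} & $(Y,E)$ is a cycle and $h(E)\le p$.
\end{tabular}
\end{center}
A loop and a doubled edge count as cycles. The weight of a design is the weight covered by $Y$. A design is \emph{full} if $|Y|=p$. Its edges then have length at most $r$, so full designs are exactly the solutions of the discrete problem.

Every design yields a continuous solution of at least its weight. We put $h(u,v)-1$ equally spaced facilities on each edge $uv$, double the unmatched sites of a matching, and repeat facilities until there are $p$. If there is a hub, the added facilities are within $r$ of it by convexity.

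We may assume that the sites are in \emph{general position}: they are distinct, no four are cocircular, and no two segments between sites are parallel or collinear. Indeed, designs and their weights depend only on which of the inequalities $\|u-a_i\|\le R_i$ and $\|u-v\|\le kr$, $1\le k\le p$, hold. By root separation bounds \cite{BPR}, there is a rational $0<\gamma\le r/20$ of polynomial length such that each false inequality fails by more than $(2p+2)\gamma$. Add $2\gamma$ to $r$ and to every $R_i$. Then move the sites, one at a time, by at most $\gamma$ to rational points that avoid polynomially many lines and circles. No inequality changes its truth value. Solutions are always reported at the original positions.

\section{A Separator Theorem for the MCLPIF}\label{sec:3}

We regard the plane as part of the real projective plane $\PP$. Two points $u,v$ divide their projective line into two closed arcs. One is the segment $[u,v]$, and we denote the other by $[u,v]^\infty$.

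\subsection{Triangles and zones}

Three distinct sites $a,b,c$ are the vertices of two kinds of closed triangles in $\PP$.
\begin{itemize}
\item The \emph{inner triangle} is their convex hull. Its \emph{zone} is the open circumscribed disk.
\item The \emph{outer triangle} with base $ab$ is the union of the arcs $[c,w]^\infty$ for $w\in[a,b]$. Its \emph{strip} is bounded by the line $ab$ and the parallel line through $c$. Its \emph{zone} is the complement of the closed strip.
\end{itemize}
An outer triangle misses its open strip, and by general position $a,b,c$ are the only sites on the boundary of the strip. Hence, for both kinds, a site in a triangle is either a vertex or lies in the zone.

\begin{lem}\label{lem:barrier}
Let $u,v$ be distinct sites that are neither vertices of a triangle $\Delta$ nor in its zone.
\begin{enumerate}
\item If $[u,v]$ meets $\Delta$, every closed disk containing $u$ and $v$ contains a vertex of $\Delta$.
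\item If $[u,v]^\infty$ meets $\Delta$, some vertex of $\Delta$ is at distance at least $\|u-v\|$ from $u$ or from $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $\Delta$ is inner, with zone $Z$. For a disk $D$ with center $o$ and radius $\rho$, put $\pi_D(x)=\|x-o\|^2-\rho^2$. If $u,v\in D$, the affine function $\pi_D-\pi_Z$ is nonpositive at $u$ and $v$. In case (1) it is therefore nonpositive at a point of $\Delta$, and hence at a vertex $x$. Since $\pi_Z(x)=0$, we get $x\in D$. In case (2), $\Delta$ contains a point of the line $uv$ beyond $v$, say. This point is at distance at least $\|u-v\|$ from $u$, and by convexity so is a vertex.

Now let $\Delta$ be outer. The segment $[u,v]$ lies in the open strip, so (1) is vacuous. In case (2), the line $uv$ meets a line $cw$, with $w\in[a,b]$, outside the open strip. These lines are distinct, so $u$ and $v$ are on the same side of $cw$. Choose Cartesian coordinates in which the strip is horizontal and $u,v$ are to the right of $cw$. We may assume that the abscissa of $v$ is at most that of $u$. Move $v$ horizontally to the left until it reaches $v'\in[c,w]$. Then $\|u-v'\|\ge\|u-v\|$, and $v'$ is a convex combination of $a,b,c$.
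\end{proof}

\begin{lem}\label{lem:triang}
For every set $Q$ of at least three sites, $\PP$ has a cell decomposition into $2|Q|-2$ inner and outer triangles whose vertices are in $Q$ and whose zones miss $Q$.
\end{lem}

\begin{proof}
Let $K$ be the convex hull of $Q$, and suppose that it has $g$ edges. Take the $2|Q|-2-g$ Delaunay triangles. For each edge $ab$ of $K$, add the outer triangle with base $ab$ whose third vertex $c$ is the point of $Q$ farthest from the line $ab$. All zones miss $Q$.

It remains to see that the outer triangles tile the complement of $K$. This is a classical property of affine diameters \cite{HS}, and we recall the argument. No two edges of $K$ are parallel, so the edges of the polygon $K-K$ are the segments $\pm([a,b]-c)$. Thus the chords $[c,w]$, $w\in[a,b]$, take each direction exactly once. As the direction turns by $\pi$, both ends of the chord move continuously in the same sense around $K$ and exchange places. Any two chords therefore meet, and their lines are disjoint outside $K$. The oriented line returns reversed, so it passes through every point of the plane. It also passes through every point at infinity. Consecutive outer triangles share the arc that extends their common chord.
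\end{proof}

\subsection{Cuts}

A \emph{cut of size $q$} of a set $U$ of sites is a family $W$ of $q\ge1$ triangles with vertices in $U$, such that $\PP\setminus\bigcup W$ has at most $3q$ components, together with a label $1$ or $2$ for each component. Let $U_0$ be the set of vertices of these triangles. We \emph{discard} the sites of $U\setminus U_0$ that lie in one of their zones. For type \texttt{Complete} we also discard the sites of $U\setminus U_0$ farther than $r$ from some site of $U_0$. The remaining sites of $U\setminus U_0$ avoid $\bigcup W$, and the labels divide them into sets $U_1$ and $U_2$.

There are $m^{O(q)}$ cuts of size at most $q$. They can be listed in time $O^*(m^{O(q)})$ from the arrangements of the lines that bound their triangles.

\begin{theorem}\label{th:sep}
Let $U$ be a set of sites in general position.
\begin{enumerate}
\item For every cut of $U$ and all $u\in U_1$, $v\in U_2$, each closed disk containing $u$ and $v$ meets $U_0$. For type \texttt{Complete}, also $\|u-v\|\le r$.
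\item Let $Q\subseteq Y\subseteq U$ with $|Q|\ge3$, and with $\operatorname{diam}Y\le r$ for type \texttt{Complete}. There is a cut of size at most $27\sqrt{|Q|}$ such that $U_0\subseteq Q$, its zones miss $Q$, and
$$|Y\cap U_1|,\ |Y\cap U_2|\le\tfrac23|Y|.$$
Every discarded site of $Y$ lies in one of its zones.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The sites $u,v$ lie in different components, so both $[u,v]$ and $[u,v]^\infty$ meet $\bigcup W$. Apply Lemma \ref{lem:barrier}.

(2) We use the following theorem of Alon, Seymour and Thomas \cite{AST}. In a graph with $\nu$ vertices, nonnegative vertex weights and no $K_t$ minor, one can delete at most $t^{3/2}\sqrt\nu$ vertices so that each remaining component has at most half of the total weight.

Let $\Gamma$ be the dual graph of the decomposition in Lemma \ref{lem:triang}. It is connected and cubic. It embeds in $\PP$, so it has no $K_7$ minor. Let each site of $Y$ give weight one to a triangle containing it. We obtain a nonempty set $W$ of at most $7^{3/2}\sqrt{2|Q|}\le27\sqrt{|Q|}$ triangles.

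The triangles containing a given point form a connected subgraph of $\Gamma$, and two adjacent triangles outside $W$ are joined through the interior of a common side. Hence the components of $\PP\setminus\bigcup W$ correspond to those of $\Gamma-W$. There are at most $3|W|$ of them, each with at most $|Y|/2$ sites of $Y$. If one has at least $|Y|/3$ of these sites, give label $1$ to it alone. Otherwise give label $1$ to components until their total reaches $|Y|/3$ or none is left. The rest get label $2$. The last assertion holds because $U_0\subseteq Y$.
\end{proof}

\subsection{Links across a cut}

An edge \emph{crosses} a cut if its ends lie in two different sets among $U_0,U_1,U_2$. Part (1) of the theorem separates the demand. It also controls the links, when applied to the disk that has an edge as its diameter.

\begin{lem}\label{lem:links}
Let $(Y,E)$ be a design, and consider a cut of $U$ of size $q$. By removing and adding only edges with both ends in $U$, one obtains a design on $Y$ with $O(q\log p)$ crossing edges. If the design is full, the bound is $O(q)$.
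\end{lem}

\begin{proof}
Among the designs obtainable in this way, take one with the fewest crossing edges. Orient the edges consistently along a path or a cycle, and arbitrarily otherwise.

Let $(u,v)$ be a crossing edge. The disk with diameter $[u,v]$ contains a site $x\in U_0$, either because $u$ or $v$ is such a site or by Theorem \ref{th:sep}. Let $j\ge0$ be the least integer with $\|u-v\|\le t:=2^jr$. Then $u$ and $v$ lie in the axis-parallel square of side $2t$ centered at $x$. Divide it into $36$ squares of side $t/3$. The \emph{class} of the edge records $x$ and $j$, and for each end a small square and the set $U_l$ containing it. We have $j\le\lceil\log_2p\rceil$, and $j=0$ in a full design. So it suffices to show that no two crossing edges have the same class.

Suppose that $(u,v)$ and $(u',v')$ do. Then $\|u-u'\|$ and $\|v-v'\|$ are less than $t/2$. If $j\ge1$, both old edges are longer than $t/2$, and if $j=0$, then $t/2<r$. In either case
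$$\max\{h(u,u'),h(v,v')\}\le\min\{h(u,v),h(u',v')\}.$$
In a path, a cycle or a matching, the four ends are distinct, and replacing the two edges by $uu'$ and $vv'$ gives a design of the same type. In a tree, delete $u'v'$. If the edge $uv$ is in the component of $u'$, add $vv'$, and otherwise add $uu'$. The new edges do not cross the cut, which contradicts minimality.
\end{proof}

\section{Dynamic Programming Approaches for the MCLPIF}\label{sec:4}

Both of our algorithms use the same dynamic program, with different parameters.

\subsection{Decomposable designs}

Let $J=\lceil\log_{3/2}p\rceil$, and fix positive integers $q_0,\dots,q_{J-1}$ and $b$. A \emph{region} is a pair $(U,A)$ of a set of sites and a set of demand points, obtained as follows. The region of level $0$ is $(\Si,N)$. If $(U,A)$ has level $j<J$, each cut of $U$ of size at most $q_j$ gives two \emph{children} $(U_1,A')$ and $(U_2,A')$ of level $j+1$, where $A'$ is the part of $A$ not covered by $U_0$.

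A design $(Y,E)$ is \emph{decomposable} if there is a binary tree of regions with root $(\Si,N)$ such that:
\begin{itemize}
\item each inner node is split by a cut with $U_0\subseteq Y\cap U\subseteq U_0\cup U_1\cup U_2$;
\item each leaf has $|Y\cap U|\le2$;
\item at most $b$ edges leave each of the sets $U$ and $U_0$ that occur.
\end{itemize}

\begin{lem}\label{lem:dp}
In time $O^*(m^{O(b+q_0+\dots+q_{J-1})})$ one can find a design whose weight is at least that of every decomposable design. If a decomposable full design exists, the same holds among full designs.
\end{lem}

\begin{proof}
A \emph{piece} in $U$ is a graph $(Y',E')$ with $Y'\subseteq U$, together with a multiset $F$ of at most $b$ edges from $Y'$ to sites outside $U$. We require $|E'|\le|Y'|\le p$ and $h(E')\le p$. We also require the local conditions of the type. The degree in $E'\cup F$ of a vertex of $Y'$ is $0$ for \texttt{Free} and \texttt{Complete}, at most $1$ for \texttt{Matching}, and at most $2$ for \texttt{Line} and \texttt{Cycle}. Matching edges have length at most $r$, and $\operatorname{diam}Y'\le r$ for \texttt{Complete}.

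The \emph{signature} of a piece consists of $F$, the partition of its ends in $Y'$ by the components of $(Y',E')$, the number of components, and the numbers $|Y'|$, $|E'|$ and $h(E')$. There are $m^{O(b)}$ signatures. In a region $(U,A)$, the \emph{value} of a piece is the weight of the part of $A$ covered by $Y'$.

We process all regions by decreasing level, and store for each signature a piece of largest value among those generated. We generate all pieces with at most two vertices. At levels $j<J$ we also try every cut of size at most $q_j$, every piece in $U_0$ with vertex set $U_0$, and every pair of stored pieces of the two children. The three pieces \emph{fit} if they list the same edges between any two of $U_0,U_1,U_2$, and no edge to a discarded site. If they fit and their union is a piece, we generate it. There are $m^{O(\sum q_j)}$ regions, and $m^{O(b+q_j)}$ trials in a region of level $j$. This gives the running time.

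The signatures determine whether three pieces fit, and they determine the signature of the union. The union inherits the local conditions; for the diameter this follows from the discarding rule and Theorem \ref{th:sep}(1). By the same theorem, no point of $A'$ is covered from both $U_1$ and $U_2$. So the value of the union is the weight covered by $U_0$ in $A$ plus the values of the other two pieces.

Now take a decomposable design. By induction from the leaves, each of its regions stores a piece with the same signature as the restriction of the design, and with at least its value. At the root $F=\emptyset$, and the four numbers in the signature tell whether a piece is a design and whether it is full. We return the best such piece.
\end{proof}

\subsection{The exact approach}

Here we apply the separator theorem to all the facilities of a region.

\begin{theorem}\label{th:exact}
For each of the seven structures, the discrete planar Euclidean MCLPIF on $m$ sites can be solved exactly in time $O^*(m^{O(\sqrt p)})$.
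\end{theorem}

\begin{proof}
Take an optimal full design $(Y,E)$, if there is one. We build a decomposition from the root down. At a region with $|Y\cap U|\ge3$, apply Theorem \ref{th:sep}(2) to $Y\cap U$ with $Q=Y\cap U$. No site of $Y$ is discarded. Then apply Lemma \ref{lem:links}.

A region of level $j$ contains at most $(2/3)^jp$ sites of $Y$. So the construction ends by level $J$, and we may take $q_j=\lceil27\sqrt{(2/3)^jp}\,\rceil$, which gives $\sum q_j=O(\sqrt p)$. Each set created before $U$ is processed either contains $U$ or is disjoint from it. Changes inside $U$ therefore do not affect the edges leaving that set. An edge leaving $U_0$, $U_1$ or $U_2$ either leaves $U$ or crosses the cut. Hence the final design is decomposable with $b=O(\sum q_j)=O(\sqrt p)$. It has the same vertex set, and Lemma \ref{lem:dp} finds an optimal solution. If no full design is found, the instance is infeasible.
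\end{proof}

Together with Lemma \ref{lem:sites}, this gives the following.

\begin{cor}\label{cor:cont}
For each of the seven structures and rational $0<\delta\le1/10$, one can find in time $O^*((np/\delta)^{O(\sqrt p)})$ a placement of $p$ facilities in the plane that has links of length at most $(1+\delta)r$ and covers weight at least $\mathrm{OPT}$.
\end{cor}

Theorem \ref{th:exact} also applies when each demand point earns a rational, nonincreasing function of its distance to the nearest facility. On $m$ sites, such a function is a constant plus a nonnegative combination of coverage indicators for at most $m$ concentric disks. This includes gradual covering, and the interconnected $p$-median problem with rational costs that do not decrease with distance.

\subsection{The approximation scheme}

We now separate only a small sample of the facilities, and give up the demand of those that fall in the zones of the cut. A path or a cycle can bypass these facilities. A tree may still need them as branching points, which is the reason for the next lemma.

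Consider a straight-line tree on sites that contains a set $Y$. Its vertices outside $Y$ are \emph{relays}, and relays of degree at least three are \emph{junctions}. Splitting the tree at $Y$ and at the junctions gives paths. Those that contain a relay, possibly as an end, are \emph{chains}. Let $\mathrm{Vor}(y)$ be the closed Voronoi cell of $y$ with respect to $Y$.

\begin{lem}\label{lem:tree}
Let $Y$ be a nonempty set of vertices of a full design of type \texttt{Tree}. Suppose that every point within $15pr$ of $Y$ is within $r/10$ of a site. Then $Y$ is contained in a tree on at most $p$ sites, with edges of length at most $r$ and all leaves in $Y$, such that each cell $\mathrm{Vor}(y)$ meets $O(\log p)$ chains.
\end{lem}

\begin{proof}
Choose a smallest set of relays that connects $Y$ by edges of length at most $r$, and take a Euclidean minimum spanning tree. It has at most $p$ vertices, edges of length at most $r$ and degrees at most six. No relay is a leaf.

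Let $D$ be a disk of radius $\rho\ge r$ centered on the tree. We claim that $D$ contains $O(\rho/r)$ relays if it misses $Y$, or if $\rho\le20r$. In the first case $\rho\le pr$. Take the squares of a grid of side $r/2$ that meet the annulus of width $r$ around $D$, and a site within $r/10$ of the center of each. These $O(\rho/r)$ sites are connected by edges of length at most $r$, and every point of the annulus is within $r$ of one of them. They can thus replace all the relays in $D$, and minimality gives the claim. In the second case use the squares that meet the annulus or $D$.

Fix $y\in Y$. Every edge of a chain has a relay as an end, so $O(1)$ chains come within $18r$ of $y$. Every other point of the tree in $\mathrm{Vor}(y)$ is at a distance between $18r$ and $pr$ from $y$. Taking a maximal separated subset in each dyadic range of distances, we cover these points by $O(\log p)$ disks. Each has its center $z$ among these points and has radius $t/8$, where $t=\|z-y\|$.

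For such a $z$, the concentric disk of radius $t/2$ misses $Y$, so it has $O(t/r)$ relays. Between the radii $t/8$ and $t/2$ there are $\Omega(t/r)$ disjoint annuli of width $2r$, and one of them has $O(1)$ relays. Consider the forest of all edges with an end inside its middle circle. It contains every edge that meets the disk of radius $t/8$. It has $O(1)$ vertices not inside the circle, and these include all its leaves. Hence it has $O(1)$ branching vertices, and its edges belong to $O(1)$ chains.
\end{proof}

\begin{theorem}\label{th:approx}
Let $0<\varepsilon<1$ and $0<\delta\le1/10$ be rational. For each of the seven structures, one can find in time
$$O^*\big((np/\delta)^{O(\varepsilon^{-2}\log^4p)}\big)$$
a placement of $p$ facilities in the Euclidean plane that has links of length at most $(1+\delta)r$ and covers weight at least $(1-\varepsilon)\mathrm{OPT}$.
\end{theorem}

\begin{proof}
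Use the sites of Lemma \ref{lem:sites} and the reductions of Section \ref{sec:designs}. Let $(Y,E)$ be the full design that comes from the solution in that lemma, and let $V$ be its weight. Assign each covered demand point to one site of $Y$ that covers it. This defines a measure $\mu$ on $Y$ with total mass $V$.

\emph{Choice of the cuts.} Zones are disks or complements of strips, so they have bounded VC-dimension. The net theorem of Haussler and Welzl \cite{HW} then gives the following. For $0<\eta<1$ and $Y'\subseteq Y$ with $|Y'|\ge3$, there is $Q\subseteq Y'$ with $3\le|Q|=O(\eta^{-1}\log(2/\eta))=O(\eta^{-4/3})$, such that $\mu(Y'\cap Z)\le\eta\mu(Y')$ for every zone $Z$ that misses $Q$.

We proceed from the root down. At a region with $|Y\cap U|\ge3$, take such a set $Q$ for $Y'=Y\cap U$ and apply Theorem \ref{th:sep}(2). The cut has size at most $c\eta^{-2/3}$, for an absolute constant $c\ge1$. Delete the discarded sites from $Y$. Their mass is at most $c\eta^{1/3}\mu(Y')$. Put
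$$\eta=\Big(\frac{\varepsilon}{cJ}\Big)^3,\qquad q_j=q=\lceil c\eta^{-2/3}\rceil=O(\varepsilon^{-2}\log^2p).$$
The regions of one level have disjoint sets of sites, and cuts are made on at most $J$ levels. So the final set $Y$ covers weight at least $(1-\varepsilon)V$. It contains the vertices of all the cuts.

\emph{Types other than} \texttt{Tree}. When a site is deleted, remove its edges, and join their other ends if there were two. Since $h$ satisfies the triangle inequality, we still have a design. The number of edges leaving any given set does not increase. After the deletions at a region, apply Lemma \ref{lem:links}. As in the proof of Theorem \ref{th:exact}, the final design is decomposable with
$$b=O(Jq\log p)=O(\varepsilon^{-2}\log^4p).$$
Lemma \ref{lem:dp} finds a design of at least its weight.

\emph{Type} \texttt{Tree}. First make all cuts and deletions, ignoring the edges. Then apply Lemma \ref{lem:tree} to the final set $Y$; its hypothesis follows from Lemma \ref{lem:sites}. Replace each chain by a single edge. We get a tree on $Y$ and the junctions with $h(E)\le p-1$. Give each junction an \emph{owner}, a nearest site of $Y$, and regard it as a member of exactly those sets of sites that contain its owner. By Lemma \ref{lem:tree}, each site owns $O(\log p)$ junctions.

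Let $S$ be one of the sets $U$ or $U_0$ of the decomposition, and suppose that an edge at a junction leaves $S$. Its chain runs from the cell of a site in $S$ to the cell of a site outside $S$. So it contains a point $z$ that has nearest sites $u\in Y\cap S$ and $v\in Y\setminus S$. Some cut on the way from the root to $S$ puts $u$ and $v$ in different parts. The closed disk centered at $z$ through $u$ and $v$ contains a vertex $x$ of that cut, trivially or by Theorem \ref{th:sep}(1). Since $x\in Y$, we have $z\in\mathrm{Vor}(x)$. There are at most $3Jq$ choices of $x$, so $O(Jq\log p)$ edges at junctions leave $S$.

To the edges with both ends in $Y$ we apply the exchange in the proof of Lemma \ref{lem:links}, from the root down. It replaces one such edge by another and leaves the edges at junctions unchanged. So again $b=O(Jq\log p)$ suffices.

Finally, run the program of Lemma \ref{lem:dp} with one change. A piece may have, for each of its sites $y$, up to $O(\log p)$ further vertices $(s,y)$ with $s\in\Si$. Such a vertex is located at $s$, covers nothing, and belongs to the same sets as $y$. It is counted in the signature and may be an end of any edge. There are $O(m^2)$ possible vertices, and the pieces that are enumerated directly have $O(q\log p)$ of them. Hence the proof and the time bound are unchanged.

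In all cases, Section \ref{sec:designs} turns the output into the required placement.
\end{proof}

\section{Computational Limits}\label{sec:5}

ETH states that, for some $c>0$, \textsc{3-Sat} with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Under ETH, the discrete planar $p$-center problem on $m$ points has no algorithm with running time $f(p)m^{o(\sqrt p)}$ for computable $f$ \cite{CS}. Its decision version is a discrete MCLPIF in which $r$ is so large that the links impose nothing. (For \texttt{Matching} and odd $p$, add a remote point and one facility.) The exponent in Theorem \ref{th:exact} is therefore optimal up to a constant factor. We now show that the continuous problem is harder.

\begin{theorem}\label{th:lower}
Assume ETH. For \texttt{Line} and for \texttt{Cycle}, no algorithm decides in time $f(p)L^{o(p)}$ whether the continuous planar MCLPIF has a solution covering all demand points. This remains true if the input includes a rational $\delta>0$, with the promise that either such a solution exists or none exists for link radius $(1+\delta)r$.
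\end{theorem}

\begin{proof}
We reduce from $k$-\textsc{Sum}, whose hardness under ETH is due to \cite{PW}. We are given nonempty sets $S_1,\dots,S_k$ of integers in $[0,M]$ and an integer $T\in[0,M]$, with $M\ge1$. The question is whether $\sum s_i=T$ for some $s_i\in S_i$. Put
$$r=5,\qquad\lambda=\frac1{100k^3M^2},\qquad\delta=\frac{\lambda}{20k}.$$

\emph{Construction.} For $0\le j\le2k$, let $v_j=(4j,0)$ if $j$ is even and $v_j=(4j,3)$ if $j$ is odd. Let $v'_j$ be the mirror image of $v_j$ in the line $y=6$. Add the points $(8k+2,4)$ and $(8k+2,8)$, and for \texttt{Cycle} also $(-2,4)$ and $(-2,8)$. These \emph{nominal points} form a path or a cycle in which consecutive points are at distance between $4$ and $5$, and all other pairs are at distance at least $6$. Let $p$ be their number, $4k+4$ or $4k+6$. The demand disks are:
\begin{itemize}
\item[(a)] a disk of radius $1/4$ about each nominal point;
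\item[(b)] disks of radius $0$ at $v_0$, at $v_0'$, at $v_{2k}-(\frac32\lambda(T+\frac12),0)$ and at $v'_{2k}-(\frac32\lambda(-T+\frac12),0)$;
\item[(c)] for even $j$ with $0<j<2k$, the unit disk about $(4j,-1)$ and its mirror image;
\item[(d)] for $j=2i-1$, the unit disk with lowest point $(4j,3+\lambda\min S_i)$ and the unit disk with highest point $(4j,9+\lambda\max S_i)$;
\item[(e)] for $j=2i-1$ and consecutive elements $s<s'$ of $S_i$, the disk whose vertical diameter joins $(4j,3+\lambda s')$ to $(4j,9+\lambda s)$.
\end{itemize}

\emph{From a cover to a sum.} Suppose that all disks are covered, with links of length at most $5(1+\delta)$. By (a) there is exactly one facility near each nominal point, and the links join exactly the consecutive ones. Let $X_j=(x_j,y_j)$ and $X'_j=(x_j',y'_j)$ be the facilities near $v_j$ and $v'_j$. The disks (b) fix the positions for $j=0$ and $j=2k$, and the disks (c) give $y_j\le0$ and $y_j'\ge12$ for even $j$.

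For $j=2i-1$, the first disk in (d) can only be covered by $X_j$, the second only by $X_j'$, and those in (e) only by one of these two. So there is a largest $s_i\in S_i$ with $y_j\ge3+\lambda s_i$. Then $y'_j\le9+\lambda s_i$, by (d) if $s_i=\max S_i$ and by (e) otherwise. Project the links $X_j-X_{j-1}$ alternately on the unit vectors $(\frac45,\frac35)$ and $(\frac45,-\frac35)$. We obtain
\begin{align*}
10k(1+\delta)&\ge\tfrac45(x_{2k}-x_0)+\tfrac35\sum_{i=1}^k(2y_{2i-1}-y_{2i-2}-y_{2i})\\
&\ge10k+\tfrac65\lambda\Big(\sum_is_i-T-\tfrac12\Big).
\end{align*}
Thus $\sum s_i\le T+11/12$. After reflection, the facilities $X'_j$ satisfy the same conditions with $-s_i$ and $-T$. So $\sum s_i\ge T-11/12$, and $\sum s_i=T$.

\emph{From a sum to a cover.} Suppose that $\sum s_i=T$, and put $\theta=1/(4k)$. Start at $X_0=v_0$. Give both links at $X_{2i-1}$ the horizontal extent $4-\frac34\lambda(s_i+2\theta)$. Let $y_{2i-1}=3+\lambda(s_i+\theta/2)$, let $y_{2k}=0$, and let $y_j=-\lambda\theta/2$ for the other even $j>0$. Then $X_{2k}$ is the point required in (b). A link at $X_{2i-1}$ has squared length at most
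$$\big(4-\tfrac34\lambda(s_i+2\theta)\big)^2+\big(3+\lambda(s_i+\theta)\big)^2\le25-6\lambda\theta+4\lambda^2M^2\le25.$$
Define the $X'_j$ in the same way from $-s_i$ and reflect them. Leave the remaining facilities at their nominal points.

Each facility is displaced horizontally by at most $3kM\lambda$, and in total by at most $1/20$. So the disks (a) are covered, and the remaining links, of nominal length $4$ or $\sqrt{20}$, are shorter than $5$. Each disk in (c)--(e) has radius at least $1$. It also has a facility whose height exceeds its bottom, or falls short of its top, by some $\beta\in[\lambda\theta/2,1]$. In (e) this is $X_j$ if $s'\le s_i$, and $X'_j$ otherwise. That facility lies in the disk, because $(3kM\lambda)^2\le\lambda\theta/2\le\beta(2-\beta)$.

\emph{Running time.} By sparsification \cite{IPZ} and the standard reduction, ETH excludes time $O(2^{c\nu})$, for some $c>0$, for \textsc{Subset Sum} with $\nu$ numbers of $O(\nu)$ bits. Split the numbers evenly into $k$ groups, and let $S_i$ be the set of subset sums of group $i$. Our instance has $p\le4k+6$ and $L\le2^{\nu/k}(k\nu)^{O(1)}$. For a large enough constant $k$, an algorithm with running time $f(p)L^{o(p)}$ would contradict ETH.
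\end{proof}

In particular, under ETH the quantity $1/\delta$ in Corollary \ref{cor:cont} cannot be replaced by $\log(1/\delta)$. Comparing the two exponents also rules out a substitute for the circle intersection points.

\begin{cor}
Assume ETH. For \texttt{Line} and for \texttt{Cycle}, no algorithm with running time $f(p)L^{o(\sqrt p)}$ outputs a list of points, with algebraic coordinates of bounded degree, that always contains the facilities of an optimal continuous solution.
\end{cor}

\begin{proof}
List each point $p$ times and apply Theorem \ref{th:exact}. This would solve the continuous problem in time $g(p)L^{o(p)}$ for some function $g$, contrary to Theorem \ref{th:lower}.
\end{proof}

\section{Conclusions}\label{sec:6}

For the seven structures considered, interconnection does not change the order of the optimal exponent of discrete covering in the Euclidean plane, assuming ETH. The continuous problem has the same square-root upper bound, and a quasi-polynomial approximation scheme, when the links have an inverse-polynomial tolerance. With exact links a chain of facilities can add up numbers, and under ETH lines and cycles then need a linear exponent.

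These are worst-case bounds with large constants, and we make no claim about practical speed. We leave open whether the scheme of Theorem \ref{th:approx} can be made polynomial, and whether it can do without the tolerance. Theorem \ref{th:lower} excludes neither, since it concerns covering all the demand. Other norms and higher dimensions also remain to be studied.

\end{document}
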